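\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Loss of Capacity from Larger Orders in a Markov-Modulated $(s,S)$
Inventory System with Repeated Calls and Replenishment Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we add exponential lead times to a Markov-modulated $(s,S)$ retrial inventory system with an unreliable server. Orders have size $S-s$, where $S>2s$. We give a closed form for the capacity, which is the critical mean demand rate, and show that raising $S$ can make a stable system unstable. Less than one half of the capacity can be lost in this way, and two-state environments come arbitrarily close to that loss. For any two pairs of thresholds we give a bound on the ratio of capacities that holds in every environment and is asymptotically sharp as the thresholds are scaled up. When the environment and the failure process are jointly reversible and $s$ is not lowered, we find the exact worst ratio at every size. Finally, with sufficiently many environment states, stability can follow any prescribed pattern on a block of consecutive values of $S$ whose length is proportional to $S$.
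\end{abstract}

\section{Introduction}

In the $(s,S)$ model of Arrow, Harris, and Marschak \cite{arrow}, an order is placed when the stock falls to the level $s$. The upper threshold $S$ is usually chosen on grounds of cost: a larger order is more expensive to hold, but it exposes the system to fewer lead times. One therefore expects a larger $S$ to let the system carry at least as much demand.

This expectation becomes a question of stability when demands must queue. If demands are lost during a stockout, as in Schwarz et al.\ \cite{schwarz} and Krenzler and Daduna \cite{krenzler}, the ergodicity condition does not involve the thresholds. The thresholds do matter when unfilled demands are retained, whether as backorders, as in Schwarz and Daduna \cite{backorder}, or in a retrial orbit, as in Artalejo et al.\ \cite{artalejo} and Ushakumari \cite{usha}.

Cordeiro, Chen, Larrain-Hubach, and Abramson \cite{source} attached an $(s,S)$ inventory to the unreliable Markov-modulated retrial queue of Cordeiro and Kharoufeh \cite{ck}. Replenishment in their model is instantaneous. They observe that stability and congestion are then independent of the thresholds \cite[Proposition 3]{source}. Their cost function is consequently convex in $S$, and they minimize it by comparing two adjacent integers \cite[Theorem 3]{source}. They propose replenishment delay as the next extension. Our purpose is to determine how much of this structure survives that extension.

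The closest comparison results that we know concern buffer sizes. Glasserman and Yao \cite{gy} give conditions under which larger buffers increase the throughput of a serial line. Whitt \cite{whitt} shows that a larger waiting room can decrease throughput when dependent service times are attached to the arrivals. Lost-sales inventories with an intermittent supplier, which our examples resemble, are analyzed by Gupta \cite{gupta} and Mohebbi \cite{mohebbi}. To our knowledge, it has not been shown that a larger order can destabilize a system of the present type, nor has the possible loss been bounded.

We work with exponential lead times and orders of size $n=S-s>s$, and write $c(s,S)$ for the critical mean demand rate. For two pairs of thresholds we prove that, in every environment,
\[
 \frac{c(s',S')}{c(s,S)}\ \ge\ \inf_{k\ge1}\frac{kn'}{n\lceil (kn'+s-s')/n\rceil},
\]
and that this bound is approached when both pairs are multiplied by a large integer. It follows that $(s',S')$ is a safe replacement for $(s,S)$, in every environment and at every scale, exactly when $s'\ge S-\gcd(n,n')$. For reversible systems and $s'\ge s$, a variational formula gives the exact worst ratio without scaling. In such systems, raising $S$ is always safe when $s\le3$, and it can be unsafe for every $s\ge4$. Without reversibility, and with no limit on the number of environment states, the stabilizing values of $S$ can form any subset of a long interval.

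The paper proceeds as follows. Section \ref{sec:model} describes the model, and Section \ref{sec:stab} derives its traffic intensity. Section \ref{sec:comp} proves the comparison bounds and constructs the examples that match them. Section \ref{sec:opt} draws the consequences for cost optimization.

\section{Model Description}\label{sec:model}

The environment $Z(t)$ is an irreducible continuous-time Markov chain on $\{1,\dots,m\}$, with generator $Q=[q_{zz'}]$ and stationary row vector $p$. In state $z$, the rates of arrival, service, repair, and retrial are $\lambda_z,\mu_z,\alpha_z,\theta_z>0$, and the failure rate is $\xi_z\ge0$. An outstanding order is delivered at rate $\nu_z\ge0$, where not all $\nu_z$ vanish. We call this collection of rates a \emph{system}; the thresholds are chosen separately. We write $\bar\lambda=\sum_zp_z\lambda_z$. Further, $\Delta(v)$ is the diagonal matrix formed from a vector $v$, $I_m$ is the identity matrix, and $\e$ is the column vector of ones.

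Throughout, thresholds are integers with $s\ge0$ and $S>2s$, and $n=S-s$. Likewise $n'=S'-s'$. An order for $n$ items is placed when the stock falls to $s$. Since $n>s$, a delivery always lifts the stock above $s$. Thus one order is outstanding when the stock is at most $s$, and none otherwise.

The state process is $\Phi=(R,I,X,Z)$. Here $R$ is the orbit size, $I\in\{0,\dots,S\}$ is the stock, and the server status $X$ is idle ($\iota$), busy ($\beta$), or failed ($\gamma$). The server can be busy only if $I\ge1$. Table \ref{tab:rates} lists the transitions. They are those of \cite{source}, except that deliveries take time and an empty store blocks service. Failed states are omitted if $\xi=0$. The process $\Phi$ is an irreducible, non-explosive level-dependent quasi-birth-and-death process, and we call it \emph{stable} if it is positive recurrent.

\begin{table}[ht]\centering\small
\begin{tabular}{|l|l|l|c|}\hline
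\textbf{Event}&\textbf{Condition}&\textbf{Effect}&\textbf{Rate}\\\hline
Admitted arrival&$X=\iota$, $I\ge1$&$X\to\beta$&$\lambda_z$\\
Blocked arrival&$X\ne\iota$ or $I=0$&$R\to R+1$&$\lambda_z$\\
Successful retrial&$X=\iota$, $I\ge1$&$R\to R-1$, $X\to\beta$&$R\theta_z$\\
Service&$X=\beta$&$I\to I-1$, $X\to\iota$&$\mu_z$\\
Failure while idle&$X=\iota$&$X\to\gamma$&$\xi_z$\\
Failure while busy&$X=\beta$&$R\to R+1$, $X\to\gamma$&$\xi_z$\\
Repair&$X=\gamma$&$X\to\iota$&$\alpha_z$\\
Delivery&$I\le s$&$I\to I+n$&$\nu_z$\\
Environment&$z'\ne z$&$Z\to z'$&$q_{zz'}$\\\hline
\end{tabular}
\caption{Transitions of $\Phi$ when $Z=z$.}\label{tab:rates}
\end{table}

Let $U=\ind{X\ne\gamma}$. The pair $(U,Z)$ is itself a Markov chain. Given its path, let \emph{service opportunities} and \emph{delivery opportunities} be independent Poisson processes with intensities $\mu_ZU$ and $\nu_Z$. In the \emph{saturated chain} $\Psi=(I,U,Z)$, a service opportunity removes one item if $I\ge1$ and is lost otherwise. A delivery opportunity adds $n$ items if $I\le s$ and has no effect otherwise. This chain is finite and irreducible, and we define the \emph{capacity} as the stationary mean
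\[
 c(s,S)=\E\big[\mu_ZU\,\ind{I\ge1}\big].
\]
The capacity does not depend on $\lambda$ or $\theta$. Since the stock is bounded, it also equals the long-run rate at which items are delivered in $\Psi$.

Two classes of systems will be singled out. A system is \emph{basic} if $\xi_z=0$ and $\nu_z=1$ for all $z$, so that the server never fails and the lead times are i.i.d. A system is \emph{reversible} if the chain $(U,Z)$ is reversible, that is, if $Q$ is reversible and $\xi_z/\alpha_z$ does not depend on $z$. Every basic system with $m=2$ is reversible.

\section{System Stability}\label{sec:stab}

We first confirm that the capacity decides stability. Drift criteria of this kind are standard; see Klimenok and Dudin \cite{kd} and Cordeiro, Kharoufeh, and Oxley \cite{cko}. We include a direct proof, which also covers the case of equality.

\begin{thm}\label{thm:stab}
The process $\Phi$ is stable if and only if $\bar\lambda<c(s,S)$.
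\end{thm}

\begin{proof}
Write $c=c(s,S)$ and $f(i,u,z)=\lambda_z-\mu_zu\ind{i\ge1}$. The function
\[
 h(y)=\int_0^\infty\big(\E_yf(\Psi(t))-(\bar\lambda-c)\big)\,dt
\]
satisfies $\mathcal Ah=\bar\lambda-c-f$, where $\mathcal A$ is the generator of $\Psi$. We claim that
\[
 d(i,z):=1+h(i,1,z)-h(i-1,1,z)\ge0\qquad(1\le i\le S).
\]
Write the stock as $i-x+kn$, where $x$ counts services and $k$ counts deliveries. A service opportunity replaces $x$ by $\min(x+1,i+kn)$. A delivery opportunity raises $k$ by one if $i-x+kn\le s$. Both maps preserve the coordinatewise order of $(x,k)$. Start two copies at $(0,0)$ and $(1,0)$, and give them the same opportunities. The copy with initial stock $i$ then never completes more than one service beyond the number completed by the copy with initial stock $i-1$. Taking expectations proves the claim.

Let $V=R+\ind{X=\beta}+h(I,U,Z)$ and $g=\ind{X=\iota,\,I\ge1}$, and let $\mathcal G$ be the generator of $\Phi$. The triple $(I,U,Z)$ has the same transition rates in $\Phi$ as in $\Psi$, except that service is absent when $g=1$. Hence
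\begin{equation}\label{eq:drift}
 \mathcal GV=\bar\lambda-c+g\,\mu_Z\,d(I,Z).
\end{equation}
Let $b$ bound the total rate of all transitions other than retrials, so that $\mathcal Gg\le b-R\theta_Zg$.

If $\bar\lambda<c$, put $\eta=(c-\bar\lambda)/(2b)$. Then $\mathcal G(V+\eta g)\le(\bar\lambda-c)/2$ for all large $R$. Thus a function that is bounded below has uniformly negative drift outside a finite set, and $\Phi$ is stable by Foster's criterion \cite{tweedie}.

If $\bar\lambda\ge c$, then $V(\Phi(t))$ is a submartingale by Eqn.\ \eqref{eq:drift}. Its jumps are bounded, and they occur at rate at most $b$ because retrials do not change $V$. Choose states $x,x_0$ with $V(x)>V(x_0)$. If the passage time from $x$ to $x_0$ had finite mean, optional stopping would give $V(x_0)\ge V(x)$. Hence $\Phi$ is not stable.
\end{proof}

In particular, whenever $c(s',S')<c(s,S)$, there is a demand rate for which $(s,S)$ is stable and $(s',S')$ is not.

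We next compute the capacity. The stationary probabilities $u_z=\Pb(U=1,Z=z)$ satisfy $u(Q-\Delta(\xi))+(p-u)\Delta(\alpha)=0$. Put
\[
 u=p\Delta(\alpha)\big(\Delta(\alpha+\xi)-Q\big)^{-1},\qquad
 c_\infty=\sum_zu_z\mu_z,\qquad \omega=u\Delta(\mu)/c_\infty .
\]
Then $c_\infty$ is the rate of service opportunities, and $\omega$ is the long-run distribution of $Z$ at those epochs. Let $T$ be the transition matrix of $Z$ from one service opportunity to the next. It is irreducible, and $\omega T=\omega$. Let $T_0$ be the corresponding substochastic matrix for the event that no delivery opportunity intervenes. A first-step analysis, with the failed states eliminated, gives $T=(I_m+A)^{-1}$ and $T_0=(I_m+B)^{-1}$, where
\begin{equation}\label{eq:B}
 B=\Delta(\mu)^{-1}\Big[\Delta(\xi+\nu)-Q-\Delta(\xi)\big(\Delta(\alpha+\nu)-Q\big)^{-1}\Delta(\alpha)\Big]
\end{equation}
and $A$ is the same expression with $\nu=0$. A delivery opportunity eventually occurs, so $T_0^j\to0$. We may therefore define
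\[
 P=\sum_{j=s+1-n}^{s}T^j,\qquad
 C=\sum_{j=s+1}^\infty T_0^j=B^{-1}(I_m+B)^{-s}.
\]
The first sum may contain negative powers of $T$.

\begin{thm}\label{thm:formula}
The $m\times m$ matrix $P+C$ is invertible, and
\begin{equation}\label{eq:cap}
 c(s,S)=c_\infty\,n\,\omega(P+C)^{-1}\e .
\end{equation}
Thus $\Phi$ is stable if and only if the traffic intensity
$\rho=\bar\lambda/\big(c_\infty n\,\omega(P+C)^{-1}\e\big)$ is less than one.
\end{thm}

\begin{proof}
Let $\Pi$ be the transition matrix of $Z$ between successive order placements in $\Psi$. It is irreducible; let $\pi$ be its stationary vector. Suppose that the delivery falls between service opportunities $j-1$ and $j$, counted from the placement. After opportunity $j$, the next placement requires $n-j$ further opportunities if $j\le s$, and $n-1-s$ if $j>s$. Hence
\begin{align*}
 \Pi&=\sum_{j=1}^sT_0^{j-1}(T-T_0)T^{n-j}+\sum_{j>s}T_0^{j-1}(T-T_0)T^{n-1-s}\\
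 &=\big(T^n-T_0^sT^{n-s}\big)+\big((T_0^s+C)T-C\big)T^{n-1-s}\\
 &=T^n-C(I_m-T)T^{n-1-s}.
\end{align*}
Put $H=P+C$. Since $P(I_m-T)T^{n-1-s}=I_m-T^n$, we obtain
\begin{equation}\label{eq:factor}
 I_m-\Pi=H(I_m-T)T^{n-1-s}.
\end{equation}
Let $L=\pi H\e=n+\pi C\e>0$. If $yH=0$, then $y$ is a multiple of $\pi$ by Eqn.\ \eqref{eq:factor}, and $L>0$ forces $y=0$. So $H$ is invertible. Eqn.\ \eqref{eq:factor} also gives $\pi H(I_m-T)=0$. Therefore $\pi H=L\omega$, and $\omega H^{-1}\e=1/L$.

An order cycle uses $n$ service opportunities and loses $\pi C\e$ of them on average. Thus $c(s,S)/c_\infty=n/L$, which is Eqn.\ \eqref{eq:cap}.
\end{proof}

For $m=1$ the capacity is $c_\infty n/(n+C)$, which increases with $S$. Any loss from raising $S$ is therefore due to the environment.

As all $\nu_z\to\infty$, the capacity tends to $c_\infty$, in agreement with the independence of the thresholds observed in \cite{source}. However, the condition $\bar\lambda<c_\infty$ differs from the formula of \cite[Theorem 2]{source}, which simplifies to $\sum_zp_z\lambda_z(\alpha_z+\xi_z)<\sum_zp_z\alpha_z\mu_z$ and is not valid in general. For $p=(\frac12,\frac12)$, $\alpha=\xi=(3,1)$, $\mu=(6,2)$, and $\lambda_z=9/4$, that inequality holds, although $c_\infty=2<\bar\lambda$. We make no use of it.

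\section{Comparison of Inventory Thresholds}\label{sec:comp}

\subsection{Construction of Extremal Environments}

Our extremal examples alternate between windows, in which delivery is fast relative to service, and long gaps, in which it is slow. Let $W$ be a positive random variable with finite mean. Given $W$, let $J$ be Poisson with mean $W$, and define
\begin{equation}\label{eq:F}
 F_W(s,S)=n\,\E\Big\lfloor\frac{J+S}{n}\Big\rfloor
 =n\Big(1+\sum_{i\ge1}\Pb(J\ge in-s)\Big).
\end{equation}

\begin{lemma}\label{lem:window}
Let $W$ have a phase-type distribution with $k$ phases, all of them reachable. There are basic systems with $m=k+1$, indexed by $\varepsilon>0$, and constants $a_\varepsilon>0$ such that, for every $(s,S)$,
\[
 a_\varepsilon c_\varepsilon(s,S)\to F_W(s,S)\qquad\text{as }\varepsilon\to0 .
\]
\end{lemma}

\begin{proof}
Let the environment alternate between a gap state, which it leaves at rate $\varepsilon$, and a window, in which it runs through the phases of $W$. At first take $\xi_z=0$ and $\mu_z=1$, with $\nu_z=\varepsilon^2$ in the gap and $\nu_z=1/\varepsilon$ in the window.

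Consider a gap and the window that follows it. The mean number of delivery opportunities in the gap is $\varepsilon$. The window contains $J$ service opportunities, and so at most $\lfloor(J+S)/n\rfloor$ deliveries.

With probability tending to one, the following both occur: the gap contains at least $S$ service opportunities and no delivery opportunity, and each of the $J+1$ intervals into which service opportunities divide the window contains a delivery opportunity. On this event the window begins with an empty store and ends with stock in $(s,S]$, and no service opportunity in it is lost. It then contains exactly $\lfloor(J+S)/n\rfloor$ deliveries.

These bounds do not depend on the stock at the start of the gap, and $J$ has a fixed integrable distribution. The renewal reward theorem therefore gives $(\E W+1/\varepsilon)\,c_\varepsilon(s,S)\to F_W(s,S)$.

Finally, divide $\mu_z$, $\nu_z$, and row $z$ of $Q$ by $\nu_z$. The system becomes basic. The matrices $A$ and $B$, and hence $\omega$, are unchanged. By Eqn.\ \eqref{eq:cap}, all capacities are multiplied by one common constant.
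\end{proof}

\subsection{Arbitrary Environments}

\begin{thm}\label{thm:general}
For two pairs of thresholds $(s,S)$ and $(s',S')$, let
\[
 \kappa=\inf_{k\ge1}\frac{kn'}{n\lceil(kn'+s-s')/n\rceil}.
\]
Every system satisfies $c(Ns',NS')\ge\kappa\,c(Ns,NS)$ for every integer $N\ge1$. Conversely, for each $\varepsilon>0$ and all sufficiently large $N$, some basic system satisfies $c(Ns',NS')<(\kappa+\varepsilon)\,c(Ns,NS)$.
\end{thm}

\begin{proof}
Scaling does not change $\kappa$, so for the inequality we may take $N=1$. Start two empty stores, one for each pair, and give them the same finite sequence of opportunities. Append service opportunities until the primed store is empty; this changes no delivery count.

An \emph{episode} begins with a delivery to the empty primed store and ends when that store is next empty. Every delivery opportunity lies in an episode. Consider an episode with $k$ primed deliveries. Just after its last delivery opportunity, the primed stock is at least $s'+1$. So at most $kn'-s'-1$ service opportunities have occurred in the episode by then. The unprimed stock stays between $0$ and $S$, so the number of unprimed deliveries in the episode is at most
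\[
 \Big\lfloor\frac{kn'-s'-1+S}{n}\Big\rfloor=\Big\lceil\frac{kn'+s-s'}{n}\Big\rceil .
\]
In each episode, the primed store therefore receives at least $\kappa$ times as many items as the unprimed store. Sum over the episodes formed from the opportunities in $[0,t]$, divide by $t$, and let $t\to\infty$. This proves the inequality.

For the converse, fix $k$ whose term in the infimum is below $\kappa+\varepsilon$, and put $t=kn'-s'-\frac12>0$. Let $W$ be Erlang with $N$ phases and mean $Nt$. Then $J/N$ has mean $t$ and variance $(t+t^2)/N$. Since $t$ is not an integer, Eqn.\ \eqref{eq:F} gives
\[
 \frac{F_W(Ns',NS')}{F_W(Ns,NS)}\longrightarrow
 \frac{n'\lfloor(t+S')/n'\rfloor}{n\lfloor(t+S)/n\rfloor}
 =\frac{kn'}{n\lceil(kn'+s-s')/n\rceil}
\]
as $N\to\infty$. Lemma \ref{lem:window} completes the proof.
\end{proof}

\begin{cor}\label{cor:gcd}
\begin{enumerate}
\item[(a)] The inequality $c(Ns',NS')\ge c(Ns,NS)$ holds for every system and every $N\ge1$ if and only if $s'\ge S-\gcd(n,n')$. For $s'=s$, this means that $n$ divides $n'$.
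\item[(b)] If $S'\ge S$, then $c(s',S')>\frac12c(s,S)$ in every system.
\end{enumerate}
\end{cor}

\begin{proof}
The $k$th term of the infimum is at least one exactly when $kn'+s-s'\le n\lfloor kn'/n\rfloor$, that is, when $(kn'\bmod n)\le s'-s$. The largest of these residues is $n-\gcd(n,n')$, which proves (a). If $S\le S'$, the denominator of the $k$th term is at most $kn'+S-s'-1\le kn'+n'-1$. Hence $\kappa\ge n'/(2n'-1)$, which proves (b).
\end{proof}

A similar residue calculation gives the minimal buffer sizes for synchronous dataflow; see Ad\'e et al.\ \cite{ade}.

\subsection{Reversible Systems}

For reversible systems the worst ratio can be found without scaling. Define
\[
 \varphi_{s,n}(r)=n\Big(1+\frac{r^{\,n-s}}{1-r^n}\Big),\qquad 0<r<1 .
\]

\begin{thm}\label{thm:rev}
Let $s'\ge s$. Over all reversible systems, with any number of environment states,
\[
 \inf\frac{c(s',S')}{c(s,S)}=\kappa_{\rm rev}:=\inf_{0<r<1}\frac{\varphi_{s',n'}(r)}{\varphi_{s,n}(r)} .
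\]
The infimum is the same over basic systems with $m=2$.
\end{thm}

\begin{proof}
Let $W$ be exponential with mean $r/(1-r)$. Then $\Pb(J\ge j)=r^j$, so $F_W(s,S)=\varphi_{s,n}(r)$. By Lemma \ref{lem:window}, the infimum over basic systems with $m=2$ is at most $\kappa_{\rm rev}$.

Now take any reversible system, with $\xi=\chi\alpha$ for a constant $\chi\ge0$. The bracket in Eqn.\ \eqref{eq:B} equals
\[
 M(\nu)=\Delta(\nu)-Q+\chi\,\Delta(\alpha)\Big[\Delta(\alpha)^{-1}-\big(\Delta(\alpha+\nu)-Q\big)^{-1}\Big]\Delta(\alpha).
\]
This matrix is self-adjoint in $L^2(p)$. Write $\succeq$ for the order of quadratic forms. Since $-Q\succeq0$, and inversion reverses this order on positive definite matrices, we have $M(\nu)\succeq M(0)\succeq0$. Also $u=p/(1+\chi)$, so $\omega_z$ is proportional to $p_z\mu_z$. It follows that $A$ and $B$ are self-adjoint for $\ip fg=\sum_z\omega_zf_zg_z$, and that $B\succeq A\succeq0$. Consequently
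\begin{equation}\label{eq:D}
 D_s:=B(I_m+B)^s-A\qquad\text{satisfies}\qquad D_{s'}\succeq D_s\succeq0 .
\end{equation}
Moreover, $P$ and $C$ are positive definite, and the eigenvalues of $T$ on $\e^\perp$ lie in $(0,1)$.

Put $K=C^{-1}+P^{-1}$, so that $K^{-1}=P-P(P+C)^{-1}P$. Write $c=c(s,S)$. Since $\omega P=n\omega$ and $P\e=n\e$, Eqn.\ \eqref{eq:cap} yields
\[
 \ip{\e}{K^{-1}\e}=n(1-c/c_\infty)>0 .
\]
By the Cauchy--Schwarz inequality, $1/\ip{\e}{K^{-1}\e}$ is the minimum of $\ip g{Kg}$ subject to $\ip g\e=1$. Write $g=\e+f$ with $f\perp\e$. Since $C^{-1}=D_s+A$ and $A\e=0$,
\[
 n\ip g{Kg}=1+n\ip g{D_sg}+n\ip f{(A+P^{-1})f}.
\]
On an eigenvector of $T$ with eigenvalue $r<1$, the matrix $A$ acts as $(1-r)/r$, and $P^{-1}$ acts as $\frac{1-r}{r}\cdot\frac{r^{n-s}}{1-r^n}$. Hence $n(A+P^{-1})=A\varphi_{s,n}(T)$ on $\e^\perp$. We arrive at the variational formula
\begin{equation}\label{eq:var}
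 \frac{c}{c_\infty-c}=\min_{f\perp\e}\Big\{n\ip{\e+f}{D_s(\e+f)}+\ip f{A\varphi_{s,n}(T)f}\Big\}.
\end{equation}

Call this quantity $v$, and let $v'$ be its value for $(s',S')$. Letting $r\to0$ and $r\to1$ in the definition of $\kappa_{\rm rev}$ gives $n'\ge\kappa_{\rm rev}n$ and $\kappa_{\rm rev}\le1$. By Eqn.\ \eqref{eq:D}, the first primed term in Eqn.\ \eqref{eq:var} is at least $\kappa_{\rm rev}$ times the unprimed one, for every $f$. The spectral theorem gives the same for the second term. Thus $v'\ge\kappa_{\rm rev}v$, and
\[
 c(s',S')=\frac{c_\infty v'}{1+v'}\ge\frac{c_\infty\kappa_{\rm rev}v}{1+\kappa_{\rm rev}v}\ge\kappa_{\rm rev}\,c(s,S).\qedhere
\]
\end{proof}

\begin{cor}\label{cor:rev}
\begin{enumerate}
\item[(a)] In a reversible system, $c(s,S)$ is nondecreasing in $S$ for $S\ge5s/2$. If $s\le3$, it is nondecreasing for all $S>2s$.
\item[(b)] For every $s\ge4$, some basic system with $m=2$ has $c(s,2s+2)<c(s,2s+1)$.
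\item[(c)] The constant $\frac12$ in Corollary \ref{cor:gcd}(b) cannot be increased, even for $s'=s$ and basic systems with $m=2$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) By Theorem \ref{thm:rev}, it suffices to prove the corresponding monotonicity of $\varphi_{s,n}(r)$ in $n$. Treat $n$ as real and put $y=-n\log r$. Then
\[
 \frac{\partial\varphi_{s,n}}{\partial n}=1-e^{sy/n}\,\frac{(y-1)e^y+1}{(e^y-1)^2}.
\]
Suppose that $n\ge3s/2$, and put $y=3w$. The derivative is nonnegative provided that
\[
 e^{6w}+e^{5w}-3we^{5w}-2e^{3w}-e^{2w}+1\ge0 .
\]
The left side vanishes at $w=0$. For $k\ge1$, its coefficient of $w^k/k!$ is
\[
 5^k\big(1.2^k+1-0.6k-2(0.6)^k-0.4^k\big).
\]
For $k=1,\dots,6$ these coefficients are $0,9,54,243,1008,4509$. The factor in parentheses is positive at $k=7$ and increases thereafter, because $0.2\cdot1.2^7>0.6$. This proves the first assertion.

For $s\le3$, the only step not yet covered is $s=3$ from $n=4$ to $n=5$. There,
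\[
 \varphi_{3,5}(r)-\varphi_{3,4}(r)
 =\frac{(1-r)^2(1-2r+2r^3+3r^4+3r^5+2r^6+r^7)}{(1-r^4)(1-r^5)},
\]
which is positive because $1-2r+2r^3\ge1-4/(3\sqrt3)>0$.

(b) At $r=\frac12$,
\[
 \varphi_{s,s+1}-\varphi_{s,s+2}
 =\frac{(s+1)/2}{1-2^{-s-1}}-\frac{(s+2)/4}{1-2^{-s-2}}-1>\frac s4-1\ge0 .
\]

(c) For fixed $r$ and $j$, the ratio $\varphi_{s,s+j}(r)/\varphi_{s,s+1}(r)$ tends to $(1+r^j)/(1+r)$ as $s\to\infty$. Now let $j\to\infty$, and then $r\to1$.
\end{proof}

With $j=2$ and $r=\sqrt2-1$, the last ratio tends to $2\sqrt2-2$. Thus, for large $s$, a single extra item per order can cost more than $17\%$ of the capacity.

\section{Optimization Study}\label{sec:opt}

The cost function of \cite{source} charges a positive amount per unit time for each demand in orbit. An unstable process spends a vanishing fraction of its time in any finite set, so its long-run average cost is infinite. We therefore examine the set of values of $S$ that give stability, with $s$ held fixed as in \cite{source}.

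\subsection{A Two-State System}

Consider a reliable server and a supplier that delivers only in state 1:
\[
 Q=\begin{bmatrix}-0.98&0.98\\0.02&-0.02\end{bmatrix},\quad
 \mu=(1,1),\quad\nu=(20,0),\quad\xi=0,\quad\lambda=(0.26,0.26).
\]
Table \ref{tab:ex} evaluates Eqn.\ \eqref{eq:cap} for $s=10$. By Corollary \ref{cor:rev}(a), the capacity is nondecreasing from $S=25$ onward. The system is thus stable for $S=21$ and for all $S\ge25$, but not for $S=22,23,24$.

\begin{table}[ht]\centering
\begin{tabular}{c|ccccc}\hline
$S$&21&22&23&24&25\\\hline
$c(10,S)$&0.2646&0.2521&0.2509&0.2563&0.2650\\
$\rho$&0.98&1.03&1.04&1.01&0.98\\\hline
\end{tabular}
\caption{Capacity and traffic intensity of the two-state system.}\label{tab:ex}
\end{table}

\subsection{Arbitrary Patterns of Stability}

With larger environments, every pattern can occur on a long block of consecutive thresholds. The analytic step is the following.

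\begin{lemma}\label{lem:interp}
There is an absolute constant $\delta>0$ with the following property. Fix $s$, let $N$ be sufficiently large, and put $k=\lfloor\delta N\rfloor$. For any signs $\sigma_0,\dots,\sigma_k\in\{-1,1\}$, there are a bounded positive random variable $W$ and a number $\Lambda>0$ such that
\[
 \sigma_j\big(F_W(s,2s+N+j)-\Lambda\big)>0,\qquad j=0,\dots,k .
\]
\end{lemma}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{thm}\label{thm:pattern}
Fix $s$, let $N$ be sufficiently large, and put $k=\lfloor\delta N\rfloor$. For every set $\mathcal D\subseteq\{0,\dots,k\}$ there is a basic system in which, for $0\le j\le k$, the pair $(s,2s+N+j)$ is stable if and only if $j\in\mathcal D$. The number of environment states may depend on $s$, $N$, and $\mathcal D$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:interp} with $\sigma_j=1$ exactly when $j\in\mathcal D$. Every distribution on $(0,\infty)$ with finite mean is a weak limit of phase-type distributions whose means converge to its mean \cite[Section III.4]{asmussen}. Each $F_W(s,S)$ is the expectation of a continuous function of $W$ with at most linear growth. We may therefore take $W$ to be of phase type and keep the $k+1$ strict inequalities. Apply Lemma \ref{lem:window} with a small $\varepsilon$, set $\lambda_z=\Lambda/a_\varepsilon$ for all $z$, and use Theorem \ref{thm:stab}.
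\end{proof}

Theorem \ref{thm:pattern} also limits search methods. Suppose that a deterministic procedure learns about the system only by testing individual values of $S$ for stability. To decide whether the block contains a stabilizing value, it must test all $k+1$ values in the worst case. Otherwise it could not distinguish $\mathcal D=\emptyset$ from $\mathcal D=\{j\}$ for an untested $j$ by tests within the block. Here the tests are understood to be confined to that block.

\section{Conclusion}

The model of \cite{source} retains a closed-form traffic intensity under exponential replenishment delay with $S>2s$, and the matrices involved are $m\times m$ whatever the thresholds. Independence of the thresholds is lost, and even monotonicity in $S$ fails. What remains is a factor of two in general, a divisibility condition for dominance at all scales, and the exact ratio of Theorem \ref{thm:rev} for reversible systems. Since the stabilizing values of $S$ need not form an interval, the convexity argument of \cite{source} does not extend to this model.

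We have not determined the exact worst ratio for arbitrary environments at fixed thresholds, or the reversible ratio when $s'<s$. It would also be of interest to know how many environment states are needed for a given pattern in Theorem \ref{thm:pattern}.

\section{Appendix}

\noindent\textbf{\emph{Proof of Lemma \ref{lem:interp}}}

\begin{proof}
We choose $W$ so that $F_W$ is constant on the block up to an exponentially small error, apart from a larger perturbation that has the required signs.

Let $\Gamma_a$ denote a sum of $a$ independent unit exponential variables, independent of $W$. Then $\Pb(J\ge a)=\Pb(\Gamma_a\le W)$. Put $\mathcal I=[0.8N,1.5N]$. By Chernoff bounds there is an absolute $b>0$ such that, for large $N$ and $N\le a\le1.1N$,
\begin{equation}\label{eq:tails}
 \Pb(\Gamma_a\notin\mathcal I)\le e^{-bN},\qquad
 \sum_{i\ge2}\Pb(\Gamma_{iN}\le1.5N)\le e^{-bN}.
\end{equation}

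\emph{The constant part.} Let
\[
 g(t)=\int_0^\infty e^{-xt}(1+x)^{-s-1}\,dx .
\]
Since $\E e^{-x\Gamma_a}=(1+x)^{-a}$, we have $\E g(\Gamma_a)=1/(a+s)$. Since $g(t)\le1/t$, we have $\E g(\Gamma_a)^2\le1$ for $a\ge3$. As $t\to\infty$, $g(t)\sim1/t$ and $g'(t)\sim-1/t^2$.

\emph{The perturbation.} Let $G(w,t)=w^{-N}\exp((1-1/w)t)$, and let the real polynomial $h_i(t)$ be the coefficient of $(w-1)^i$ in its expansion at $w=1$. Fix $0<\eta<1/4$. For $|w-1|\le\eta$,
\[
 |G(w,t)|,\ |\partial_tG(w,t)|\le e^{2\eta(N+t)},\qquad \E G(w,\Gamma_{N+j})=w^j .
\]
Cauchy's formula and Fubini's theorem give $\E h_i(\Gamma_{N+j})=\binom ji$. By Newton's interpolation formula, $\sigma_j=\sum_{i=0}^kd_i\binom ji$ for $0\le j\le k$, where the forward differences $d_i$ satisfy $|d_i|\le2^i$. Thus $h=\sum_{i=0}^kd_ih_i$ satisfies
\[
 \E h(\Gamma_{N+j})=\sigma_j,\qquad
 |h(t)|,\ |h'(t)|\le(k+1)(2/\eta)^ke^{2\eta(N+t)} .
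\]
Note that $\E e^{4\eta\Gamma_a}=(1-4\eta)^{-a}$. We may therefore choose first $\eta$ and then $\delta\le0.1$, both depending only on $b$, so that for large $N$
\[
 \sup_{t\in\mathcal I}\big(|h(t)|+|h'(t)|\big)\le e^{bN/4},\qquad
 \E h(\Gamma_{N+j})^2\le e^{bN/2}\quad(0\le j\le k).
\]

\emph{The distribution of $W$.} Put $\tau=e^{-bN/3}$ and $\psi=g+\tau h$. For large $N$, the function $\psi$ is positive and decreasing on $\mathcal I$, and $\psi(0.8N)/\psi(1.5N)\to15/8<2$. These statements hold uniformly in the signs. Let $\Lambda=1/\psi(1.5N)$, which exceeds one. Define $W$ by
\[
 \Pb(W>t)=\Lambda\psi(t)-1\qquad(t\in\mathcal I),
\]
and let $W=1$ with the remaining probability. In particular, $0<W\le1.5N$.

Let $a=N+j$ and $S=2s+a$, so that $n=s+a$ and $in-s\ge iN$. Eqns.\ \eqref{eq:F} and \eqref{eq:tails} give
\[
 \frac{F_W(s,S)}{n\Lambda}=\E\big[\psi(\Gamma_a)\ind{\Gamma_a\in\mathcal I}\big]+O(e^{-bN}).
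\]
Since $\E\psi(\Gamma_a)^2\le4$, removing the indicator changes the expectation by at most $2e^{-bN/2}$, by the Cauchy--Schwarz inequality. Hence
\[
 \frac{F_W(s,S)-\Lambda}{n\Lambda}=\tau\sigma_j+O(e^{-bN/2}),
\]
uniformly in $j$ and in the signs. The error is $o(\tau)$, which proves the lemma.
\end{proof}

\end{document}
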